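**STABLE FAILURE OF NORMALCY IN THE PROBLEMS OF LAGRANGE AND MAYER WITH VARIABLE END POINTS.**

Claude

*Autonomous unpublished manuscript*

1\. **Introduction.** Morse and Myers[1] showed that an arc is normal exactly when the end values of its variations, together with the variations allowed by the end conditions, span the whole space. This is a condition of general position. It suggests that anormal arcs can be removed by a small change of the end conditions or, at worst, of the differential equations. They proved that any one arc becomes normal when its ends are given enough well chosen parameters. They also noted that an arc which is anormal relative to the Euler and transversality conditions, A and B, may be normal once the corner condition C is added.

One is led to ask whether all the arcs of a generic problem are normal, provided enough necessary conditions are imposed. For arcs made of finitely many regular pieces, condition C is enough (§3). The object of this paper is to show that for Lipschitz arcs the answer is negative, even if the whole maximum principle is imposed.

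In the space of the variables $y=(s,\eta,z)$ consider the three velocities

$$V_\pm=(0,\ \pm1,\ \eta^2),\qquad V_0=\Big(1,\ 0,\ \frac{(x-2s)^2-s\eta}{2500}\Big),\tag{1.1}$$

and let $y'$ be any convex combination of them. We prove that there is an open set of pairs of end points, each joined by an anormal Pontryagin extremal, and that *this remains true after every $C^3$-small change of the three velocities* (Theorem 3). There are similar open sets of end conditions with up to two parameters at each end. The same holds for generalized arcs under arbitrary small nonlinear changes of a pair of differential equations (Theorem 4). For ordinary Lipschitz arcs and normalcy (ABC), one equation in two unknown functions already gives a stable example (Theorem 2).

For fixed end points, the assertion that almost all end conditions admit no anormal arc is called the Sard property. For distributions it was a long-standing conjecture, recently disproved by Lerario, Rizzi and Tiberio.[2] Wang and Zelenko[3] gave an equiregular example. These are specially constructed systems, and to our knowledge no failure of the property for Pontryagin extremals has been shown to survive perturbation. The known generic results point the other way. Generic affine systems with unconstrained controls have singular arcs of corank one only,[4] and generic distributions of corank one have the Sard property.[5]

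Three earlier ideas are used. Kupka[6] filled an interval with critical values by means of infinitely many binary choices. Accumulation of corners was shown to be a stable phenomenon by Kupka,[7] and stable Cantor families of such extremals were found by Zelikin, Lokutsievskii and Hildebrand.[8] The lemma of §5 is a variant of the blender argument of Bonatti and Díaz,[9] in which the contact form replaces one of the usual cone conditions.

Our examples have $n=2$ or $n=3$ unknown functions, and they say nothing about generic distributions. We also leave open whether *ordinary* anormal arcs satisfying the full condition of Weierstrass can persist under *all nonlinear* changes of the equations.

2\. **The problem.** We take the differential equations in the form

$$y'=f(x,y,u),\qquad y=(y_1,\dots,y_n),\quad u\in U,\tag{2.1}$$

with $f$ of class $C^\infty$. The equations $\phi_\beta=0$ of Morse and Myers take this form when solved for some of the derivatives, the others being called $u$. An *arc* is a Lipschitz solution with $u$ bounded and measurable. It is *admissible* if its ends satisfy

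$$x^k=x^k(\alpha),\qquad y^k=y^k(\alpha)\qquad(k=1,2)\tag{2.2}$$

for some value of the parameters $\alpha$. The functional to be minimized plays no part, since its multiplier will be zero.

A *multiplier* is a Lipschitz function $(\pi_0,\pi)$ of $x$ whose part $\pi=(\pi_1,\dots,\pi_n)$ never vanishes. We consider the following conditions, the first, third and fourth holding almost everywhere:

$$\pi'=-\pi f_y,\qquad \pi f_u=0,\tag{A}$$

$$\big[\pi_0\,dx^k+\pi\,dy^k\big]_1^2=0\quad\text{for all }d\alpha,\tag{B}$$

$$\pi_0+\pi f=0,\qquad \pi_0'=-\pi f_x,\tag{C}$$

$$\pi f(x,y,u)=\max_{v\in U}\pi f(x,y,v).\tag{W}$$

In classical notation $\pi=F_{y'}$ and $\pi_0=F-y'F_{y'}$, so that C contains the corner condition.

An admissible arc is *anormal (ABC)* if it has a multiplier satisfying A, B, C. It is *anormal (P)* if it has one satisfying B, C, W and the first equation of A. This is the maximum principle with a zero multiplier for the cost.

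A *generalized arc*, in the sense of Young, uses at each $x$ finitely many values $u_i$ with weights $\gamma_i\ge0$ of sum one. Then $f,f_x,f_y$ are replaced by their weighted means, and W is required of each $u_i$ of positive weight.

An *end manifold* with $r$ parameters is a $C^2$ map of $[-1,1]^r$ into $(x,y)$-space. End conditions of *type* $(r_1,r_2)$ place the two ends on end manifolds with $r_1$ and $r_2$ separate parameters. Nearness of end conditions will mean nearness in $C^2$. Nearness of equations will mean nearness in $C^3$ on a fixed, sufficiently large compact set.

If all $n$ coordinates of $y^k$ are free at one end, B forces $\pi=0$ there, and every arc is normal. We shall obtain stable anormal arcs for all $r_1,r_2\le n-1$.

3\. **Arcs with finitely many corners.** Put $Y=(x,y)$ and $\Pi=(\pi_0,\pi)$. Let there be given countably many $C^\infty$ functions $\mathcal H(Y,\Pi)$, defined on open conic sets and positively homogeneous of degree one in $\Pi$. Call a multiplier *piecewise regular* if the curve $(Y,\Pi)$ consists of finitely many pieces, each a Hamiltonian orbit of some $\mathcal H$ on the level $\mathcal H=0$.

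For example, take the functions $\pi_0+\pi f$, with $u$ replaced by the local solutions of $\pi f_u=0$ at which $\det(\pi f_{uu})\neq0$. A multiplier satisfying A and C on an arc of class $D'$ is then piecewise regular if this determinant never vanishes, one-sided values included. The following is the familiar application of Sard's theorem.

THEOREM 1. *Let the functions (2.2) be of class $C^\infty$. For almost every $\chi\in\mathbb R^{2n+2}$, the end conditions translated by $\chi$ admit no arc with a piecewise regular multiplier satisfying B.*

Fix a finite succession $\mathcal H_1,\dots,\mathcal H_\nu$. Follow their flows from an arbitrary point $(Y^1,\Pi^1)$ for times $t_1,\dots,t_\nu$, and call the last point $(Y^2,\Pi^2)$. These flows preserve the form $\Pi\,dY$, whose value on the field of $\mathcal H$ is $\mathcal H$. Hence

$$\Pi^2dY^2-\Pi^1dY^1=\sum\mathcal H_j\,dt_j .$$

Consider the smooth map sending $(Y^1,\Pi^1,t,\alpha)$ to the difference between $(Y^1,Y^2)$ and the pair of points (2.2). At an arc of the kind described its value is $\chi$, and its differential is annihilated by $(-\Pi^1,\Pi^2)\ne0$. Thus $\chi$ is a critical value. There are only countably many successions, and the theorem follows.

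4\. **The characteristic equations.** Write $q=(x,y_1,\dots,y_{n-1})$ and $z=y_n$. In the space of points $\zeta=(q,z,p)$, with $p\in\mathbb R^n$, put $\omega=dz-p\,dq$. To a function $H(\zeta)$ we attach the field

$$X_H:\qquad \dot q=H_p,\qquad \dot z=p\,H_p-H,\qquad \dot p=-H_q-p\,H_z .$$

Direct computation gives

$$\omega(X_H)=-H,\qquad \mathcal L_{X_H}\omega=-H_z\,\omega,\qquad X_HK+X_KH=-HK_z-KH_z.\tag{4.1}$$

Let $H=(H_i)$ be a finite system of smooth functions, with fields $X_i$. A *trajectory* is a Lipschitz curve on which

$$\dot\zeta=\sum\gamma_iX_i,\qquad \gamma_i\ge0,\qquad\sum\gamma_i=1,\qquad \gamma_iH_i=0\ \text{ for each }i.$$

To relate this to §2, put

$$h(\zeta,u)=p\cdot(1,f_1,\dots,f_{n-1})-f_n .$$

Suppose that $H_i=h(\zeta,u_i)$, where $u_i$ is either a constant or a smooth solution of $h_u=0$. Then $X_i$ is the field of $h(\cdot,u)$ at $u=u_i$. A trajectory therefore has $\dot x=1$ and projects to a generalized arc. The multiplier

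$$(\pi_0,\pi)=\mu\,(p,-1),\qquad \dot\mu=\mu\sum\gamma_i\,\partial_zH_i,\quad \mu>0,\tag{4.2}$$

satisfies C and the first equation of A. It satisfies B if $\omega$ vanishes on the tangent space of the end manifold at each end.

In §8 two of the functions, $H_+$ and $H_-$, will be used simultaneously. We then put

$$G=X_+H_-,\qquad \gamma=\frac{X_-G}{X_-G-X_+G},\qquad Z=\gamma X_++(1-\gamma)X_-,\tag{4.3}$$

and $M=\{H_+=H_-=G=0\}$. In that section $M$ will be a regular submanifold and $\gamma$ will be near $\frac12$. We have $ZG=0$, and (4.1) gives $ZH_\pm=0$ on $M$. Thus $Z$ is tangent to $M$, and its orbits in $M$ are trajectories.

A curve on which $\omega$ vanishes will be called *null*.

LEMMA 1. *Let a $C^1$ one-parameter family of trajectories be made of a fixed finite succession of orbits of fields $X_i$ in $\{H_i=0\}$ and of $Z$ in $M$. If the final points describe a null curve, so do the initial points.*

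By (4.1) each of these flows multiplies $\omega$ by a nonzero factor on the manifold in question. For $Z$ the additional term in the Lie derivative is $-(H_+-H_-)\,d\gamma$, which vanishes on $M$. The variations of the durations contribute nothing, since $\omega$ vanishes on the fields there.

A *model of weight* $w$, where $w=2$ or $3$, is a system

$$H_i^0=p\cdot v_i-\ell_i(q),$$

with constant $v_i$ and with $\ell_i$ homogeneous polynomials of degree $w-1$, which has the following two properties.

(i) If $w=2$, consider the linear equations $p_*\cdot v_i=\ell_i(q_*)$ in the unknowns $q_*,p_*$. If $w=3$, consider

$$p_*\cdot v_i=0,\qquad Sv_i=\nabla\ell_i(q_*)\tag{4.4}$$

in the unknowns $q_*,p_*$ and a symmetric matrix $S$. These equations are as many as their unknowns and have only the zero solution.

(ii) For some diagonal matrix $\Theta$ with entries $\pm1$, the *reflection* $(q,z,p)\mapsto(\Theta q,-z,-\Theta p)$ permutes the $H_i^0$.

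For any system, the reflection together with reversal of time carries trajectories into trajectories of the reflected system. Along a trajectory of a model, Euler's identity gives

$$\frac{d}{dt}(wz-q\cdot p)=-\sum\gamma_iH_i^0=0.\tag{4.5}$$

Put

$$D_\tau(q,z,p)=(\tau q,\tau^wz,\tau^{w-1}p),\qquad H^\tau=\tau^{1-w}H\circ D_\tau .$$

The dilation $D_\tau$ multiplies $\omega$ by $\tau^w$. It carries trajectories of $H^\tau$ into trajectories of $H$, with durations multiplied by $\tau$. A model is unchanged by the passage from $H$ to $H^\tau$.

LEMMA 2. *Let $H^0$ be a model and $\mathcal B$ a closed ball about the origin. If $H$ is sufficiently near $H^0$ in $C^3$ on a larger ball, there is a change of coordinates*

$$T(q,z,p)=\big(q+q_*,\ z+p_*\cdot q+\tfrac12q\cdot Sq,\ p+p_*+Sq\big),$$

*arbitrarily near the identity, such that $(H\circ T)^\tau$ is arbitrarily near $H^0$ in $C^3(\mathcal B)$, uniformly for $0<\tau\le1$.*

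The map $T$ preserves $\omega$, and hence the correspondence between functions and fields. If $w=2$, take $S=0$ and require that $H\circ T$ vanish at the origin. If $w=3$, require also that its derivatives in $q$ vanish there, that is,

$$H_i=0,\qquad \partial_qH_i+p_*\partial_zH_i+S\,\partial_pH_i=0\qquad\text{at }(q_*,0,p_*).$$

For $H=H^0$ these equations have the zero solution, and their linearization is the system in (i). They therefore have a small solution when $H$ is near $H^0$.

The difference $\Delta=H\circ T-H^0$ is small in $C^3$. Give $q,z,p$ the weights $1,w,w-1$. A derivative of $\Delta^\tau$ of total weight $j$ is $\tau^{j-w+1}$ times the corresponding derivative of $\Delta$, and so is uniformly small if $j\ge w-1$. The remaining derivatives are $\Delta^\tau$ itself and, for $w=3$, its first derivatives in $q$. These are uniformly small by Taylor's formula and the equations just solved.

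5\. **A lemma on overlapping maps.** Let $J_1,J_2$ be compact intervals whose union $J$ is an interval. Let $\rho_j,g_j$ be smooth near $J_j$, and suppose that

$$0<\rho_j<1,\qquad g_j'>1\quad\text{on }J_j,\qquad g_j(J_j)\subset\operatorname{int}J.\tag{5.1}$$

In the space of three variables $(\sigma,e,I)$ put

$$R_j^0(\sigma,e,I)=\big(\sigma+\log\rho_j(e),\ g_j(e),\ \rho_j(e)^{-w}I\big),\qquad \vartheta^0=dI+wI\,d\sigma-de.\tag{5.2}$$

We consider maps $R_j$ and a continuous form $\vartheta$, defined for $\sigma\le1$ and for $(e,I)$ in fixed neighborhoods of $J_j\times\{0\}$ and of $J\times\{0\}$ respectively. They form an *$\epsilon$-perturbation* if $R_j-R_j^0$, its first derivatives, and the coefficients of $\vartheta-\vartheta^0$ are bounded by $\epsilon$, and if each $R_j$ carries $\vartheta$-null curves into $\vartheta$-null curves.

Given constants $K$ and $\kappa$, a *good curve* is a $\vartheta$-null $C^1$ graph $(\sigma(e),e,I(e))$ over an interval $|e-e_0|\le\kappa$, such that

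$$e_0\in J,\qquad I(e_0)=0,\qquad \sigma\le1,\qquad |\sigma'|\le K,\qquad |I|\le2\kappa .$$

LEMMA 3. *There is $\delta>0$ with the following property. Choose in succession $K$ sufficiently large, $\kappa$ sufficiently small, and $\epsilon$ sufficiently small. Then for every $\epsilon$-perturbation, every good curve contains the first point of an infinite sequence $P_{\nu+1}=R_{j_\nu}(P_\nu)$ with*

$$\operatorname{dist}(e(P_\nu),J_{j_\nu})\le\kappa,\qquad |I(P_\nu)|\le2\kappa,\qquad \sigma(P_{\nu+1})\le\sigma(P_\nu)-\delta .$$

Choose $\delta$ and $K_1\ge1$ so that, in a neighborhood of each $J_j$,

$$g_j'\ge1+2\delta,\qquad \log\rho_j\le-2\delta,\qquad |(\log\rho_j)'|\le K_1,\qquad \rho_j^{-w}\le K_1 .$$

Take $K\ge K_1/\delta$. On a $\vartheta$-null graph with $|\sigma'|\le K$ and $|I|\le3K_1\kappa$ we have

$$|I'-1|\le3wKK_1\kappa+\epsilon(1+K+|I'|).$$

For small $\kappa$ and $\epsilon$ this gives

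$$\tfrac12\le I'\le2.\tag{5.3}$$

Let a good curve be given. Choose $j$ with $e_0\in J_j$, and denote the image of the curve under $R_j$ by $(\tilde\sigma,\tilde e,\tilde I)$. With errors depending on $K$,

$$\frac{d\tilde e}{de}\ge1+2\delta-O(\epsilon),\qquad \Big|\frac{d\tilde\sigma}{de}\Big|\le(1+\delta)K+O(\epsilon).$$

For small $\epsilon$ the image is therefore a graph with $|d\tilde\sigma/d\tilde e|\le K$. It extends at least $(1+\delta)\kappa$ to each side of $\tilde e(e_0)$. On it $\tilde\sigma\le\sigma-\delta$ and $|\tilde I|\le3K_1\kappa$. Being null, it satisfies (5.3).

Now $|\tilde I(e_0)|\le\epsilon$. By (5.3), $\tilde I$ vanishes at a value $\tilde e=e_1$ within $2\epsilon$ of $\tilde e(e_0)$, and so within $3\epsilon$ of $g_j(e_0)$. For small $\epsilon$ we have $e_1\in J$ by (5.1), and $2\epsilon<\delta\kappa$. The part of the image over $|\tilde e-e_1|\le\kappa$ is then a good curve.

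Repeat this step indefinitely. The successive good curves pull back to a decreasing sequence of nonempty compact subarcs of the first one. A point common to them all has the required property.

6\. **The construction of anormal arcs.** We now state what must be verified for a model. The equations referred to below are chosen from among $H_i=0$, $G=0$, and homogeneous linear equations in $q$. They retain their meaning for neighboring systems and are respected by the dilations.

(a) *A section.* This is a three-dimensional manifold $\Sigma$ defined by independent equations of this kind. It has coordinates $\sigma,e,I$ which are restrictions of smooth functions defined near it. The dilation $D_\tau$ adds $\log\tau$ to $\sigma$ and fixes $e,I$. On $\Sigma$ the form $\omega$ is a nonzero constant times $\exp(w\sigma)\,\vartheta^0$.

(b) *Two passages.* A passage is a succession of orbits, as in Lemma 1, which begins and ends on $\Sigma$. Given its final point, its durations are positive and are determined by equally many equations at the junctions and at the initial point, with nonzero Jacobian. The two maps from final point to initial point have the form $R_1^0,R_2^0$, and (5.1) holds.

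(c) *An exit to an end manifold $N$.* This is a succession of orbits of positive durations which begins on $\Sigma$ and ends over $N$ at $\alpha=0$, where $\omega$ vanishes on the tangent space of $N$. The unknowns are $\alpha$, the final $p$, and the durations. The equations are one fewer and have maximal rank. The initial points of their solutions describe a curve through a point $(0,e_*,0)$, with $e_*\in\operatorname{int}J$, along which $de\neq0$.

LEMMA 4. *Let a model have a section, two passages, and exits to end manifolds $N$ and $N'$. Let $H$ be sufficiently near the model in $C^3$. Let $N^2$ be sufficiently near $N$, and $N^1$ sufficiently near the reflection of $N'$. Then $H$ has a trajectory from $N^1$ to $N^2$ at whose ends $\omega$ vanishes on the end manifolds.*

*Its junctions accumulate at just one point. Up to $T$, dilations and the reflection, it consists of passages and exits as near as we please to those of the model.*

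Choose a ball $\mathcal B$ containing in its interior the exits, the passages with $|\sigma|\le2$, $e\in J_j$, $I=0$, and their reflections. Make the change of coordinates of Lemma 2. It moves the end manifolds only slightly, and we omit $T$ from the notation.

The fields $X_i,Z$ and the functions $H_i,G$ depend continuously in $C^1$ on the system in $C^3$. We may therefore apply the implicit function theorem to (a) and (b), for $|\sigma|\le1$ and for all the systems $H^\tau$ at once. It gives a section and two passages which are uniformly $C^1$-near those of the model.

Carry these to $H$ by $D_\tau$. By local uniqueness they agree where they overlap. We thus obtain for $H$ a section with coordinates $(\sigma,e,I)$, for all $\sigma\le1$, and two maps $R_j$. Let $\vartheta$ be the restriction of $\omega$ to this section, divided by the factor in (a). The dilations act in these coordinates by translations, so the estimates are uniform in $\sigma$. By Lemma 1 we have an $\epsilon$-perturbation, with $\epsilon$ as small as we please.

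Choose $K$ larger than the slopes $|d\sigma/de|$ of the curves in (c) near their base points, and then choose $\kappa$ small. The exit persists for $H$ and $N^2$, and gives a $C^1$-near curve in the section. Its final points describe a null curve, because $\omega$ vanishes on $N^2$ at each of them. By Lemma 1 its initial points do also. By (5.3) the latter curve crosses $I=0$ near $e_*$, and so contains a good curve.

Lemma 3 now furnishes an exit preceded by infinitely many passages. The passage ending at $P_\nu$ lies in $D_\tau\mathcal B$ and lasts a time $O(\tau)$, where $\tau=\min(1,\exp\sigma(P_\nu))$. These numbers tend to zero at a geometric rate. The passages therefore fill a finite interval of time and tend to the origin at its beginning. Since the fields are bounded, we obtain a Lipschitz trajectory from the origin to $N^2$.

The reflected system satisfies the same hypotheses, by (ii). Applying the result to it and reflecting back, we obtain a trajectory from $N^1$ to the origin. The two meet at the same point $\zeta=0$, so that $p$ is continuous there, and together they form the required trajectory.

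7\. **Normalcy (ABC).** Let $n=2$ and $y=(\eta,z)$. We consider a single equation

$$z'=g(x,\eta,z,\eta'),\qquad |\eta'|<2.\tag{7.1}$$

Put

$$g^0=\frac{(256u^2-1)\,xu+512(1-u^2)\,\eta}{255}+\Lambda(u^2-1)^2(256u^2-1)^2,\qquad u=\eta'.$$

THEOREM 2. *Fix $\Lambda$ sufficiently large. There are a $C^3$ neighborhood of $g^0$ and, for all $r_1,r_2\in\{0,1\}$, a nonempty open set of end conditions of type $(r_1,r_2)$, with the following property. For every smooth $g$ in the neighborhood and all end conditions in these sets, (7.1) has an admissible Lipschitz arc which is anormal (ABC).*

*The arc is smooth between corners, its corners accumulate at just one point, and $g_{uu}>0$ along it.*

Take $q=(x,\eta)$, $w=2$, and

$$H_1^0=p_x+p_\eta-x,\qquad H_2^0=p_x-p_\eta+x,$$

$$H_3^0=p_x+\tfrac1{16}p_\eta-2\eta,\qquad H_4^0=p_x-\tfrac1{16}p_\eta-2\eta .$$

These four linear functions are independent. The reflection with $\Theta=\operatorname{diag}(-1,1)$ exchanges the first two and also the last two. They therefore form a model.

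Introduce the coordinates

$$P=p_x,\quad Q=p_\eta-x,\quad a=\tfrac1{16}p_\eta+2(p_x-\eta),\quad b=\tfrac1{16}p_\eta-2(p_x-\eta).$$

The functions and their fields are then as follows.

| $i$ | $H_i^0$ | $\dot P$ | $\dot Q$ | $\dot a$ | $\dot b$ |
|---|---|---|---|---|---|
| 1 | $P+Q$ | $1$ | $-1$ | $0$ | $0$ |
| 2 | $P-Q$ | $-1$ | $-1$ | $0$ | $0$ |
| 3 | $a-P$ | $0$ | $1$ | $0$ | $1/4$ |
| 4 | $-b-P$ | $0$ | $1$ | $1/4$ | $0$ |

*The section* is $H_1=H_2=0$, with $x>0$. On it $\omega=dz-x\,d\eta$. Put

$$\sigma=\log x,\qquad e=\frac{32\eta}{x},\qquad I=\frac{32(2z-x\eta)}{x^2}.$$

Then $\omega=x^2\vartheta^0/64$ on the section. There also $x=8(a+b)$ and $e=(b-a)/(a+b)$.

*The passages* begin where $a,b>0$. The first follows $X_1,X_3,X_2$ for the times $a,2a,a$. The point $(P,Q)$ goes from $(0,0)$ to $(a,-a)$, then to $(a,a)$, and back to $(0,0)$, while $(a,b)$ becomes $(a,b+a/2)$. The second follows $X_2,X_4,X_1$ for the times $b,2b,b$, and changes $(a,b)$ into $(a+b/2,b)$. Read backward, each duration is fixed by a simple zero of the next function $H_i$, so the Jacobians are nonzero.

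By (4.5) the backward maps have the form (5.2), with

$$\rho_1(e)=\frac{3+e}{4},\qquad g_1(e)=\frac{5e-1}{3+e},\qquad \rho_2(e)=\rho_1(-e),\qquad g_2(e)=-g_1(-e).$$

Take $J_1=[0,\frac12]$ and $J_2=[-\frac12,0]$. We have $g_j'=\rho_j^{-2}>1$ and $g_1(J_1)=[-\frac13,\frac37]$. Thus (5.1) holds.

*The exit* begins at $(\sigma,e,I)=(0,0,0)$ and follows $X_1$ for unit time. It ends at $(x,\eta,z)=(2,1,\frac32)$ with $p=(1,1)$. For $r=0$ let $N$ be this point. For $r=1$ let it be the segment $(2,\,1+\alpha,\,\frac32+\alpha)$.

For $r=0$ the final equations leave $p_\eta$ free, with $p_x=2-p_\eta$. For $r=1$ they leave $\alpha$ free, with $p=(1,1)$. The duration is fixed by a simple zero of $H_2$. Since $X_1$ preserves $a$ and $b$, the initial value of $e$ is the final value of $32(\eta-p_x)/p_\eta$. In the two cases this is $32(1-1/p_\eta)$ and $32\alpha$. Thus (c) holds, and Lemma 4 applies.

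It remains to realize the model by (7.1). Here $h=p_x+p_\eta u-g$. For $g=g^0$, its values at $u=1,-1,\frac1{16},-\frac1{16}$ are the four functions $H_i^0$. These four numbers are double zeros of the coefficient of $\Lambda$.

Divide the equation $h_u=0$ by $\Lambda$ and apply the implicit function theorem. We obtain four nondegenerate solutions $u_i(\zeta)$, which differ from these numbers by $O(1/\Lambda)$, together with all their derivatives, on compact sets. The critical values $H_i=h(\zeta,u_i)$ therefore tend to $H_i^0$ in $C^3$, and $g_{uu}>0$ at $u_i$.

Fix $\Lambda$ so large that these functions lie inside the neighborhood given by Lemma 4. A $C^3$-small change of $g$ changes $u_i$ little in $C^2$. Since $dH_i=h_\zeta(\zeta,u_i)$, it changes $H_i$ little in $C^3$. The trajectory of Lemma 4 uses only one field at a time, so it projects to an ordinary arc. The multiplier (4.2) satisfies A, B, C, and the theorem is proved.

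Taking $g$ independent of $z$ and $r_1=r_2=0$, we obtain a statement about the simplest problem of the calculus of variations.

COROLLARY. *For every smooth integrand $g(x,\eta,\eta')$ sufficiently $C^3$-near $g^0$, consider the Lipschitz extremals from $(-2,1)$ to $(2,1)$ which satisfy both corner conditions. The values of $\int g\,dx$ on these extremals cover an interval.*

8\. **The maximum principle.** Let $n=3$ and $y=(s,\eta,z)$. We consider systems

$$y'=\gamma_+W_+(x,y)+\gamma_-W_-(x,y)+\gamma_0W_0(x,y),\qquad \gamma_i\ge0,\quad\sum\gamma_i=1.\tag{8.1}$$

These have the form (2.1), with $U$ a triangle.

THEOREM 3. *There are a $C^3$ neighborhood of the triple (1.1) and, for all $r_1,r_2\in\{0,1,2\}$, a nonempty open set of end conditions of type $(r_1,r_2)$, with the following property. For every smooth triple $(W_i)$ in the neighborhood and all end conditions in these sets, (8.1) has an admissible arc which is anormal (P).*

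*The arc is smooth between corners, and its corners accumulate at just one point. In particular, the Sard property for Pontryagin extremals fails throughout an open set of systems (8.1).*

Put $c=1/2500$ and $\xi=x-2s$. We use $q=(s,\xi,\eta)$ and the dual coordinates $p$. The velocities (1.1) give the system of weight $3$

$$H_\pm^0=p_\xi\pm p_\eta-\eta^2,\qquad H_0^0=p_s-p_\xi-c(\xi^2-s\eta).$$

Its fields are

$$X_\pm:\quad\dot q=(0,1,\pm1),\quad\dot p=(0,0,2\eta),$$

$$X_0:\quad\dot q=(1,-1,0),\quad\dot p=(-c\eta,\,2c\xi,\,-cs).$$

Property (ii) holds with $\Theta=-1$. The system (4.4) has twelve equations and twelve unknowns. Since the $v_i$ form a basis, it gives $p_*=0$. The symmetry of $S$ requires $v_i\cdot\nabla\ell_j=v_j\cdot\nabla\ell_i$ at $q_*$. This says that $\eta=0$ and $2\xi\pm s=0$. Hence $q_*=0$ and $S=0$, and we have a model.

For this model

$$G=X_+H_-=-4\eta,\qquad X_-H_+=4\eta,\qquad X_+X_+H_-=X_-X_-H_+=-4,\tag{8.2}$$

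$$X_+H_0=-X_0H_+=c(s-2\xi),\qquad X_0H_-=-X_-H_0=c(s+2\xi).\tag{8.3}$$

Thus $M$ is given by $\eta=p_\xi=p_\eta=0$, and $\gamma=\frac12$. On $M$ the field $Z$ increases $\xi$ at unit rate and leaves the other coordinates fixed.

*The section* is the part of $M$ where $\xi=0$ and $s>0$. Put

$$\sigma=\log s,\qquad e=-\frac{100\,p_s}{c\,s^2},\qquad I=\frac{100\,(3z-s\,p_s)}{c\,s^3}.$$

On the section $\omega=dz-p_s\,ds=c\,s^3\vartheta^0/300$.

*The passages* both follow the fields

$$Z,\quad X_+,\quad X_0,\quad X_-,\quad Z,$$

and differ only in their durations. We compute backward from the final point. By dilation we may suppose that $s=1$ and $p_s=-ce/100$ there. Let the durations, read backward, be $L-t,\ t,\ 1-\rho,\ t',\ t''$.

After the first two pieces we have $\xi=-L$, $\eta=t$, $p_\xi=0$ and $p_\eta=-t^2$. The equation $H_0=0$ reads

$$e=100\,(t-L^2).\tag{8.4}$$

After the third piece we have $s=\rho$, $\xi=1-\rho-L$, and

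$$p_\xi=-c(1-\rho)(1-\rho-2L),\qquad p_\eta=-t^2+\tfrac c2(1-\rho^2).$$

Here we require $H_+=0$, that is, $p_\xi+p_\eta=t^2$.

After the fourth piece we require $G=H_-=0$. Now $G=-4(t-t')$ and $H_++H_-=2p_\xi-2\eta^2$, and $p_\xi$ is constant on this piece. These two equations are therefore equivalent, with the same rank, to $t'=t$ and $p_\xi=0$. The last equation, $\xi=0$, fixes $t''$.

For $0<\rho<1$ and $t>0$, the four equations other than (8.4) are thus solved, with nonzero Jacobian, by

$$L=\frac{1-\rho}{2},\qquad t=t'=\frac{\sqrt{1-\rho^2}}{100},\qquad t''=L-t.\tag{8.5}$$

Equation (8.4) becomes $e=\varphi(\rho)$. The initial point has $p_s=c(L^2-\rho t)$, and so its coordinate $e$ is $\psi(\rho)$. Here

$$\varphi(\rho)=\sqrt{1-\rho^2}-25(1-\rho)^2,\qquad \psi(\rho)=\frac{\sqrt{1-\rho^2}}{\rho}-\frac{25(1-\rho)^2}{\rho^2}.$$

Differentiation gives

$$\varphi'=50(1-\rho)-\frac{\rho}{\sqrt{1-\rho^2}},\qquad \psi'=\rho^{-3}\varphi'.$$

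We use the two ranges $0.89\le\rho\le0.90$ and $0.985\le\rho\le0.995$. On the first $\varphi'>2$, and on the second $\varphi'<-4$. The Jacobian of all five equations is therefore nonzero. All five durations are positive, since $L>t$ amounts to $2500(1-\rho)>1+\rho$. To four decimal places the end values are these.

| $\rho$ | 0.89 | 0.90 | 0.985 | 0.995 |
|---|---|---|---|---|
| $\varphi$ | 0.1535 | 0.1859 | 0.1669 | 0.0992 |
| $\psi$ | 0.1304 | 0.1757 | 0.1694 | 0.0997 |

Let $J_1,J_2$ be the images of the two ranges under $\varphi$. Let $\rho_j$ be the corresponding inverses of $\varphi$, and put $g_j=\psi\circ\rho_j$. Then $g_j'=\rho_j^{-3}>1$. The table shows that $J_1$ and $J_2$ overlap, with union $J=[\varphi(0.995),\varphi(0.90)]$, and that both images $g_j(J_j)$ are interior to $J$. By (4.5) the backward maps have the form (5.2). Thus (b) holds.

*The exit* begins at $(\sigma,e,I)=(0,\,0.15,\,0)$. There $p_s=\bar p=-0.0015\,c$ and $z=\bar p/3$. It follows $Z$ and then $X_+$, each for the time $\bar t=0.001$. It ends at

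$$s=1,\quad \xi=2\bar t,\quad\eta=\bar t,\quad z=\bar z=\tfrac13(\bar p+\bar t^{\,3}),\quad p=(\bar p,\,0,\,\bar t^{\,2}).$$

For $r=0,1,2$ let $N$ be given by

$$x=2+2\bar t,\qquad s=1+\alpha_1,\qquad \eta=\bar t+\alpha_2,\qquad z=\bar z+\bar p\,\alpha_1+\bar t^{\,2}\alpha_2,$$

where $\alpha_j$ is set equal to zero for $j>r$.

The final equation $H_+=0$ reads $p_\xi=\eta^2-p_\eta$. The vanishing of $\omega$ on $N$ adds $p_s-2p_\xi=\bar p$ if $r\ge1$, and $p_\eta=\bar t^{\,2}$ if $r=2$. These equations define a surface, whose coordinates for $r=0,1,2$ are respectively

$$(p_s,p_\eta),\qquad(\alpha_1,p_\eta),\qquad(\alpha_1,\alpha_2).$$

As before, the backward orbit of $X_+$ reaches $M$ exactly when its duration is the final $\eta$ and $p_\xi=0$. In each case $p_\xi$ has a nonzero derivative in the second coordinate of the surface. The duration of the piece along $Z$ is then fixed by $\xi=0$. The equations thus have maximal rank, and their solutions are parametrized by the first coordinate.

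Neither $s$ nor $p_s$ changes along an exit. For $r=0$ the solutions have $s=1$ and variable $p_s$. For $r\ge1$ they have $p_s=\bar p\neq0$ and variable $s$. In every case $de\ne0$. Thus (c) holds, and Lemma 4 gives a trajectory for every neighboring system and all neighboring end conditions.

*The condition of Weierstrass* remains to be checked. We show that all three functions $H_i$ are $\le0$ along this trajectory. These inequalities are unaffected by $T$, the dilations and the reflection. It therefore suffices to examine one passage or exit near that of the model.

On the passages of the model $s>2|\xi|$, so the derivatives (8.3) have strict signs. These signs, and the sign of the second derivatives in (8.2), persist for neighboring systems. There are five cases.

- On a piece along $Z$ we have $H_\pm=0$. In the model $H_0=p_s-c\xi^2<0$, because $e>0$, and this strict inequality persists.

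- On the piece of a passage along $X_+$, the function $H_-$ and its derivative vanish at the beginning, and its second derivative is negative. The function $H_0$ increases to its final value $0$.

- On the piece along $X_0$, the function $H_+$ decreases from $0$ and the function $H_-$ increases to $0$.

- On the piece along $X_-$, the function $H_0$ decreases from $0$. The function $H_+$ has a negative second derivative, and by (4.1) it vanishes at the end together with its first derivative.

- On the last piece of an exit, $H_-$ is treated as in the second case. In the model $H_0\le\bar p+c\bar t<0$, and this persists.

For (8.1) the functions $H_i$ are the values of $h$ at the vertices of the triangle, and $h$ is affine in $u$. Thus $\max_uh=0$ along the trajectory, and the maximum is attained by the control in use. The multiplier (4.2) satisfies W, and Theorem 3 is proved.

The proof did not require the neighboring functions $H_i$ to be affine in $p$. It therefore applies also to equations in the form of Lagrange. Consider, for $|\eta'|\le2$, the pair

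$$\begin{aligned}s'&=1-\eta'^2,\\ z'&=\eta'^2\eta^2+c\,(1-\eta'^2)\big((x-2s)^2-s\eta\big)+\Lambda\,\eta'^2(\eta'^2-1)^2.\end{aligned}\tag{8.6}$$

THEOREM 4. *Fix $\Lambda$ sufficiently large. There are a $C^3$ neighborhood of the right members of (8.6), among all smooth functions of $(x,y,\eta')$, and for all $r_1,r_2\in\{0,1,2\}$ a nonempty open set of end conditions of type $(r_1,r_2)$, with the following property. Each pair of equations in the neighborhood has, for all end conditions in these sets, an admissible generalized arc which is anormal (P).*

At $u=\eta'=\pm1$ and $0$ the velocities of (8.6) are those of (1.1). As in §7, for large $\Lambda$ the function $h(\zeta,\cdot)$ has nondegenerate critical points near these three numbers, and its critical values $H_i$ tend to $H_i^0$ in $C^3$.

On fixed small intervals about the three numbers, $h$ is strictly concave in $u$ for large $\Lambda$. On the rest of $[-2,2]$ it tends to $-\infty$, uniformly for $\zeta$ in a compact set. Hence, for a fixed large $\Lambda$ and all neighboring equations,

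$$\max_uh=\max_iH_i,$$

and $(H_i)$ lies in the neighborhood treated above. The trajectory constructed there has $\max_iH_i=0$, with equality for each field in use. Its projection, with the multiplier (4.2), is the required generalized arc.

References

[1] Morse and Myers. "The Problems of Lagrange and Mayer with Variable End Points," Proceedings of the American Academy of Arts and Sciences, vol. 66 (1931), no. 6. See Theorems 6 and 8, and the footnote to §5.

[2] Lerario, Rizzi and Tiberio. "A Sub-Riemannian Endpoint Map with No Regular Values," arXiv:2609.05991 (2026).

[3] Wang and Zelenko. "An Equiregular Counterexample to the Sard Conjecture for Sub-Riemannian Endpoint Maps," arXiv:2610.24080 (2026).

[4] Chitour, Jean and Trélat. "Singular Trajectories of Control-Affine Systems," SIAM Journal on Control and Optimization, vol. 47 (2008), pp. 1078–1095.

[5] Belotto da Silva, Parusiński and Rifford. "Abnormal Singular Foliations and the Sard Conjecture for Generic Co-rank One Distributions," preprint (2023).

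[6] Kupka. "Counterexample to the Morse–Sard Theorem in the Case of Infinite-Dimensional Manifolds," Proceedings of the American Mathematical Society, vol. 16 (1965), pp. 954–957.

[7] Kupka. "The Ubiquity of Fuller's Phenomenon," in Nonlinear Controllability and Optimal Control, Dekker, 1990, pp. 313–350.

[8] Zelikin, Lokutsievskii and Hildebrand. "Typicality of Chaotic Fractal Behavior of Integral Vortices in Hamiltonian Systems with Discontinuous Right Hand Side," Journal of Mathematical Sciences, vol. 221 (2017), pp. 1–136.

[9] Bonatti and Díaz. "Persistent Nonhyperbolic Transitive Diffeomorphisms," Annals of Mathematics, vol. 143 (1996), pp. 357–396.

Further references follow:

Sard. "The Measure of the Critical Values of Differentiable Maps," Bulletin of the American Mathematical Society, vol. 48 (1942), pp. 883–890.

Young. "Lectures on the Calculus of Variations and Optimal Control Theory," Saunders, 1969.
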